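# Matcha Without Descent: A Short Proof of Its Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Matcha (Bao et al., 2025) adapts a graph neural network at test time by taking gradient steps on a prediction-informed clustering (PIC) loss. Its main theorem bounds the average squared gradient by a term of order $1/T$ plus an error floor. The known proof treats the algorithm as gradient descent with biased gradients. We give a proof that needs no analysis of the iterations. The PIC loss is a Rayleigh quotient, and under the hypotheses of the theorem its matrix is a multiple of the identity whenever all node representations coincide. In a few lines, this bounds the gradient at every parameter value, so the theorem holds without its $1/T$ term and for any step size. The argument loses an absolute factor against the explicit constant in the original appendix. We recover that constant, for general losses, by a shortened form of the standard descent argument.

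## 1 Introduction

Test-time adaptation (TTA) adjusts a trained model using unlabeled target data. On graphs, Matcha (Bao et al., 2025) does this by tuning the weights $\gamma$ that combine information from different hops. In each epoch, a base TTA method produces soft predictions. These are frozen, and $\gamma$ takes one gradient step on the PIC loss.

Freezing the predictions biases the gradient. Theorem 4.1 of Bao et al. shows that the average squared gradient is nevertheless at most $O(1/T)$ plus a multiple of $L^2$, where $L$ is the Lipschitz constant of the predictor. Their proof bounds the bias, transfers smoothness to the parameters, applies the descent inequality, cancels a cross term by the choice of step size, and telescopes. The shortest general treatment we know, by Stonyakin et al. (2022), has the same core.

In this paper, we use the form of the loss instead. Let $\sigma^2$ be the total variance of the node representations. The frozen gradient is at most $2/\sigma$ times the distance from a certain matrix to the multiples of the identity. That distance is $O(L\sigma)$, so $\sigma$ cancels. Our contributions are:

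- **A pointwise proof** of the main theorem, with a stronger conclusion. It uses no descent inequality, step size or telescoping (Theorem 4.1).
- **The exact constant** for general losses, covering the appendix version of the theorem (Theorem 4.2). The descent step in this part is the known one. We only remove auxiliary steps around it.
- **An unconditional example.** For a linear softmax classifier, the only case in which Bao et al. evaluate their error floor, that same floor bounds the squared gradient wherever the loss is defined (Proposition 4.3).

## 2 Related works

**Gradient descent with biased gradients** is analyzed by Ajalloeian & Stich (2020) and Stonyakin et al. (2022, Section 2.1). The latter complete a square in the descent inequality and sum, which together with a bias bound gives the simplest earlier route to the theorem that we know. We borrow this computation for Theorem 4.2. Controlling the last iterate by one extra exact gradient step is also standard (Nesterov, 2004; Abbaszadehpeivasti et al., 2021).

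**Performative prediction** (Perdomo et al., 2020) also studies updates that ignore one of two dependencies on the parameters. We bound the ignored part of the gradient by a product of Lipschitz constants, as do Dong et al. (2023, proof of Proposition 4) and Bao et al.

**Scale-invariant losses** have gradients inversely proportional to the scale of their argument, a fact used in the theory of batch normalization (Arora et al., 2019). Our observation is that Lipschitz predictions cancel this singularity in the PIC loss. We are not aware of an earlier use of this cancellation.

## 3 Analysis

In this section, we fix notation in Subsection 3.1 and write the PIC loss as a Rayleigh quotient in Subsection 3.2. Representations and predictions are identified with their vectorizations and carry the Euclidean norm. Linear maps carry the operator norm.

### 3.1 Preliminaries

**PIC loss.** Let $z=(z_1,\dots,z_N)\in\mathbb R^{ND}$ be the node representations. A prediction $Y\in\mathbb R_+^{N\times C}$ has rows summing to one. Put

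$$
n_c=\sum_i Y_{ic},\qquad \mu_c=\frac1{n_c}\sum_i Y_{ic}z_i,\qquad \mu_*=\frac1N\sum_i z_i,\qquad \sigma^2=\sum_i\|z_i-\mu_*\|^2 .
$$

For $\sigma>0$, the PIC loss is

$$
\ell(Y,z)=\frac1{\sigma^2}\sum_{i,c}Y_{ic}\|z_i-\mu_c\|^2 ,
$$

where classes with $n_c=0$ are omitted.

**Matcha.** Let $P$ be the base TTA method, mapping representations to predictions. The full loss and the frozen gradient are

$$
\mathcal L(z)=\ell(P(z),z),\qquad g(z)=\nabla_w\,\ell(P(z),w)\big|_{w=z}.
$$

The representations are $z=M\gamma$, where the columns of $M\neq0$ are the $0$-hop to $K$-hop representations. We write $F(\gamma)=\mathcal L(M\gamma)$. The algorithm runs $T\ge1$ steps of

$$
\gamma_{t+1}=\gamma_t-\eta\,M^\top g(M\gamma_t).
$$

The two hypotheses of the main theorem are as follows.

**Assumption 3.1 (Lipschitz predictor).** $P$ is $L$-Lipschitz.

**Assumption 3.2 (Smooth loss).** $\mathcal L:\mathbb R^{ND}\to\mathbb R$ has a $\beta$-Lipschitz gradient, with $\beta>0$.

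As in Definition B.4 and Assumption B.5 of Bao et al., Assumption 3.2 concerns the whole space. It therefore includes that $\mathcal L$ extends continuously to the points with $\sigma=0$.

Following their Assumption B.2, we let $L_2$ be a constant such that

$$
|\ell(Y,z)-\ell(Y',z)|\le L_2\|Y-Y'\| \tag{1}
$$

for all $Y,Y'$ in the range of $P$ and all $z$ where $\ell$ is defined. For the PIC loss this is not an extra hypothesis, since $L_2=2\sqrt{NC}$ always works (Appendix A.2).

### 3.2 The PIC loss as a Rayleigh quotient

Call $z$ *collapsed* if $\sigma=0$, and let $V=\{v\in\mathbb R^{ND}:\sum_i v_i=0\}$. Every non-collapsed $z$ decomposes as

$$
z=\bar z+\sigma u,\qquad \bar z=(\mu_*,\dots,\mu_*),\qquad u\in V,\quad\|u\|=1 .
$$

For fixed $Y$, the numerator of $\ell$ is a quadratic form in $z$ that is unchanged by a common translation of the nodes. Hence $\ell(Y,z)=u^\top A_Yu$ for a symmetric operator $A_Y$ on $V$. Write $A(z)=A_{P(z)}$, which is defined at collapsed points too. The quotient rule gives

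$$
g(z)=\frac2\sigma\,(I-uu^\top)A(z)\,u. \tag{2}
$$

The norm of a symmetric operator is the largest absolute value of its quadratic form on unit vectors. So (1) and Assumption 3.1 give

$$
\|A(z)-A(z')\|\le LL_2\|z-z'\|. \tag{3}
$$

## 4 Convergence analysis

The main theorem of Bao et al. states that, under Assumptions 3.1 and 3.2 and with $\eta=1/(\beta\|M\|^2)$,

$$
\frac1T\sum_{t=0}^{T}\|\nabla F(\gamma_t)\|^2\le\frac{2\beta\|M\|^2}{T}F(\gamma_0)+C_0L^2\|M\|^2 \tag{4}
$$

for a constant $C_0$. Its appendix version (their Theorem B.8) allows a general non-negative loss, takes $C_0=L_2^2$, and ends the sum at $T-1$. We treat the two versions in turn. All proofs are in Appendix A.

### 4.1 A pointwise bound

**Theorem 4.1 (Pointwise gradient bound).** *For the PIC loss, under Assumptions 3.1 and 3.2,*

$$
\|\nabla F(\gamma)\|\le 3LL_2\|M\|\qquad\text{for every }\gamma .
$$

*Consequently (4) holds with $C_0=18L_2^2$, for any step size, even with the first term on its right side deleted.*

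Intuitively, near a collapsed point the loss depends only on the direction of approach. Continuity forces all directions to give the same value, so $A(\bar z)$ is a multiple of the identity. Such a multiple contributes nothing to (2), and by (3) what remains has norm at most $LL_2\sigma$.

### 4.2 General losses and the exact constant

**Theorem 4.2 (General loss).** *Let $\ell$ be any loss that is differentiable in $z$ and satisfies (1). Suppose that $P$ is $L$-Lipschitz on the range of $M$, and that $\mathcal L$ is non-negative and satisfies Assumption 3.2. Then (4) holds with $\eta=1/(\beta\|M\|^2)$ and $C_0=L_2^2$.*

Theorem 4.2 contains the appendix version. It also includes the term $t=T$, and it needs no derivative of $P$ or of $\ell$ with respect to $Y$. In this generality the bound can be an equality, and no pointwise proof is possible (Remark A.2).

### 4.3 Linear softmax classifiers

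**Proposition 4.3.** *Let $\ell$ be the PIC loss and $P(z)_i=\operatorname{softmax}(W^\top z_i+b)$. Without any smoothness assumption, at every non-collapsed $z$,*

$$
\|\nabla\mathcal L(z)\|\le\left(\sqrt2+\tfrac12\right)\|W\|\le 2\|W\| .
$$

For this predictor, the error floor of Bao et al. is $4\|W\|^2\|M\|^2$ (their Remark B.10). Proposition 4.3 shows that $\|\nabla F(\gamma)\|^2$ never exceeds it. Here the pointwise approach loses nothing in the constant.

## 5 Conclusion

In this paper, we derive the convergence bound of Matcha from one limit, the gradient of a Rayleigh quotient, and the usual bias estimate. The proof also clarifies what the bound says. For the PIC loss, the squared gradient is within an absolute factor of the error floor before adaptation begins. This does not contradict the empirical gains of Matcha, but explaining them requires a different kind of guarantee.

## References

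H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for L-smooth functions. arXiv:2104.05468, 2021.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. In *ICLR*, 2019. arXiv:1812.03981.

W. Bao, Z. Zeng, Z. Liu, H. Tong, and J. He. Matcha: Mitigating graph structure shifts with test-time adaptation. In *ICLR*, 2025. arXiv:2410.06976.

R. Dong, H. Zhang, and L. J. Ratliff. Approximate regions of attraction in learning with decision-dependent distributions. In *AISTATS*, 2023. arXiv:2107.00055.

I. C. F. Ipsen and T. M. Selee. Ergodicity coefficients defined by vector norms. *SIAM J. Matrix Anal. Appl.*, 32(1):153–200, 2011.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

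J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020. arXiv:2002.06673.

F. Stonyakin, I. Kuruzov, and B. Polyak. Stopping rules for gradient methods for non-convex problems with additive noise in gradient. arXiv:2205.07544, 2022.

## A Theoretical analysis

### A.1 Proof of Theorem 4.1

*Proof.* Let $\kappa=LL_2$ and $z=\bar z+\sigma u$ with $\sigma>0$. For every unit $v\in V$ and $s>0$,

$$
\mathcal L(\bar z+sv)=v^\top A(\bar z+sv)\,v .
$$

Both $\mathcal L$ and $A$ are continuous, so letting $s\downarrow0$ gives $v^\top A(\bar z)v=\mathcal L(\bar z)$. Thus $A(\bar z)=\mathcal L(\bar z)I$. Since $(I-uu^\top)u=0$, (2) and (3) yield

$$
\|g(z)\|=\frac2\sigma\,\big\|(I-uu^\top)\big(A(z)-A(\bar z)\big)u\big\|\le\frac2\sigma\cdot\kappa\sigma=2\kappa .
$$

By (1), the function $w\mapsto\mathcal L(w)-\ell(P(z),w)$ is at most $\kappa\|w-z\|$ in absolute value. Its gradient at $z$, which is $\nabla\mathcal L(z)-g(z)$, therefore has norm at most $\kappa$. Hence $\|\nabla\mathcal L(z)\|\le3\kappa$, and this extends to collapsed points by continuity of $\nabla\mathcal L$.

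Finally, $\nabla F(\gamma)=M^\top\nabla\mathcal L(M\gamma)$, and (4) follows from $9(T+1)/T\le18$. ∎

**Remark A.1.** For non-collapsed $z$, Assumption 3.2 served only to make $A(\bar z)$ scalar and $\mathcal L$ differentiable at $z$. Suppose instead that $P$ gives all nodes the same prediction on collapsed inputs, as every permutation-equivariant predictor does. A prediction with equal rows has $\mu_c=\mu_*$ for all representations, so $A(\bar z)=I$. The bound then holds at every non-collapsed point of differentiability, with no smoothness assumption.

### A.2 The constant $L_2$

Bao et al. assume (1). We check here that it is automatic for the PIC loss. A weighted mean minimizes the weighted sum of squared distances, so

$$
\ell(Y,z)=\min_{m_1,\dots,m_C\in\operatorname{conv}\{z_1,\dots,z_N\}}\ \sum_{i,c}Y_{ic}\frac{\|z_i-m_c\|^2}{\sigma^2}.
$$

Since $\|z_i-z_j\|^2\le2\sigma^2$, every coefficient of $Y_{ic}$ lies in $[0,2]$. Thus $\ell(\cdot,z)$ is a minimum of $2\sqrt{NC}$-Lipschitz functions, and is itself $2\sqrt{NC}$-Lipschitz.

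### A.3 Proof of Theorem 4.2

*Proof.* Let $\Delta=LL_2\|M\|$ and $a_t=\nabla F(\gamma_t)$. For $t<T$, let $d_t=M^\top g(M\gamma_t)$. The function $\gamma\mapsto F(\gamma)-\ell(P(M\gamma_t),M\gamma)$ is at most $\Delta\|\gamma-\gamma_t\|$ in absolute value, so $\|a_t-d_t\|\le\Delta$.

Append one exact step, with $d_T=a_T$ and $\gamma_{T+1}=\gamma_T-\eta d_T$. Smoothness gives

$$
\mathcal L(z+h)\le\mathcal L(z)+\nabla\mathcal L(z)^\top h+\tfrac\beta2\|h\|^2 .
$$

Take $z=M\gamma_t$ and $h=-\eta Md_t$, and use $\eta\beta\|M\|^2=1$. Completing the square as in Stonyakin et al. (2022),

$$
\frac2\eta\big(F(\gamma_{t+1})-F(\gamma_t)\big)\le-2a_t^\top d_t+\|d_t\|^2=\|a_t-d_t\|^2-\|a_t\|^2 .
$$

Summing over $0\le t\le T$ and using $F(\gamma_{T+1})\ge0$ gives $\sum_{t=0}^T\|a_t\|^2\le\frac2\eta F(\gamma_0)+T\Delta^2$. Divide by $T$. ∎

**Remark A.2.** In one dimension, take $M=1$, $P(z)=Lz$ and $\ell(y,z)=\frac\beta2z^2+L_2(y-Lz)$. Then $F(\gamma)=\frac\beta2\gamma^2$ and $\gamma_t=LL_2/\beta$ for $t\ge1$. With $C_0=L_2^2$, both sides of (4) equal $\beta^2\gamma_0^2/T+L^2L_2^2$. Here $\nabla F$ is unbounded, so Theorem 4.1 does not extend to general losses.

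### A.4 Proof of Proposition 4.3

*Proof.* Let $x_i=W^\top z_i+b$ and $Y_i=\operatorname{softmax}(x_i)$. All entries of $Y$ are positive, so $\mathcal L$ is differentiable at $z$. We bound the two parts of its gradient.

**Through the predictions.** This step sharpens the computation in Lemma B.9 of Bao et al. The derivative of the numerator of $\ell$ with respect to $\mu_c$ vanishes, so $\partial\ell/\partial Y_{ic}=\|z_i-\mu_c\|^2/\sigma^2$. Put

$$
p_{ic}=Y_{ic}\|z_i-\mu_c\|^2/\sigma^2,\qquad s_i=\sum_cp_{ic}.
$$

The gradient with respect to $x_i$ is $p_i-s_iY_i$. Both $p_i$ and $s_iY_i$ are non-negative with entries summing to $s_i$, so $\|p_i-s_iY_i\|^2\le2s_i^2$. Also $\sum_is_i=\ell(Y,z)\le1$, by taking every $m_c=\mu_*$ in Appendix A.2. Therefore

$$
\|\nabla\mathcal L(z)-g(z)\|\le\sqrt2\,\|W\| .
$$

**With the predictions frozen.** Let $Q=Y\operatorname{diag}(n)^{-1}Y^\top$, which is positive semidefinite and satisfies $Q\mathbf 1=\mathbf 1$. If $Z$ has rows $z_i^\top$, the numerator of $\ell$ is $\operatorname{tr}\big(Z^\top(I-Q)Z\big)$. So $A(z)$ acts as $I-Q$ on each column. Its spectrum lies in $[1-\lambda,1]$, where $\lambda$ is the largest eigenvalue of $Q$ on $\mathbf 1^\perp$.

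We bound $\lambda$ by the classical argument behind Dobrushin's ergodicity coefficient (see Ipsen & Selee, 2011). Let $f\perp\mathbf 1$ be an eigenvector for $\lambda$, with largest entry $f_i$, smallest entry $f_j$, and $r=f_i-f_j>0$. The entries of $\xi=\operatorname{diag}(n)^{-1}Y^\top f$ lie in $[f_j,f_i]$. With $\varphi(x)=\operatorname{softmax}(x)^\top\xi$, the equation $Qf=\lambda f$ gives

$$
\lambda r=\varphi(x_i)-\varphi(x_j).
$$

For $\pi=\operatorname{softmax}(x)$, the entries of $\nabla\varphi(x)$ are $\pi_c(\xi_c-\varphi(x))$, and they sum to zero. Their absolute values sum to at most the standard deviation of $\xi$ under $\pi$, which is at most $r/2$. The positive and negative parts thus each have mass at most $r/4$, and $\|\nabla\varphi(x)\|\le\sqrt2\,r/4$. Since $\|x_i-x_j\|\le\sqrt2\,\sigma\|W\|$, we obtain $\lambda\le\sigma\|W\|/2$.

Subtracting $(1-\lambda/2)I$ from $A(z)$ in (2) now gives

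$$
\|g(z)\|\le\frac2\sigma\cdot\frac\lambda2\le\frac{\|W\|}2 .
$$

Adding the two bounds proves the claim. ∎
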